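\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Price of Batch Mode Data Selection\\ for Information Losses and General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case cost of selecting training data in batches instead of one point at a time. Let the unknown conditional distribution of the labels have prior entropy $H$. We give a selection method which, after $R$ batches of $n$ points, comes within $23\sqrt{H/R}$ of the risk of every fully adaptive learner that uses $n$ labels. No assumption is made on the label noise, and the same sample works for every loss with values in $[0,1]$, including the normalized information loss of a representation. Thus $O(nH)$ labels in $O(H)$ batches always suffice. We prove that the factor $H$ is sharp. With $cnH$ labels, exponentially many batches can be necessary, even for a method that knows the loss and has unlimited computation. Finally, when the loss is known, we match the best adaptive risk up to a factor $1+\delta$, however small that risk is, with logarithmic overheads in labels and $O_\delta(H+1)$ batches in expectation.
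\end{abstract}

\begin{IEEEkeywords}
Information Losses, Training Data Selection, Active Learning, Batch Mode Learning, Label Complexity.
\end{IEEEkeywords}

\section{Introduction}
A learner that sees each label before choosing its next point can need exponentially fewer labels than one that chooses all of its points at once. But refitting a model after every label is rarely affordable, so training data is usually selected in batches. This paper asks how many labels and how many batches are needed to do as well as the best active learner.

Foggo and Yu \cite{foggoyu} proposed judging a selection method by the information loss of the representations learned from its sample. They bounded this loss through the objectives of two batch methods, facility location and transductive experimental design. Such bounds show that a method is reasonable, but do not compare it with the best use of the same labels. Making that comparison is difficult. Labels are noisy, and information loss has neither the submodular structure nor the triangle inequality on which the usual analyses rely.

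We make the comparison for every bounded loss and every form of conditionally independent label noise. Let $H$ be the entropy of a prior on $m$ candidate models, and take as the benchmark the best fully adaptive learner with $n$ labels. There are three results.

First, we introduce \emph{coverage selection}, which picks each batch by solving a linear program. After $O(H/\delta^2)$ batches of size $n$, its risk is within $\delta$ of the benchmark (Theorem~\ref{thm:main}). The method never looks at the loss, so one sample is good for all downstream tasks.

Second, information losses of interest are often far smaller than a fixed $\delta$. If the benchmark has risk at most $\epsilon$, a loss weighted version of the method has risk at most $(1+\delta)\epsilon$ (Theorem~\ref{thm:mult}). For a fixed number of classes, it uses $O_\delta(n\log\frac1\epsilon\log\frac m\epsilon)$ labels in expectation. Its expected number of batches is $O_\delta(H+1)$, which depends on neither $n$ nor $\epsilon$. Both results have prior-free versions.

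Third, the factor $H$ in the number of labels cannot be avoided. There are problems on which any method with $cnH$ labels needs $e^{\Omega(H)}$ batches (Theorem~\ref{thm:lower}). For the information loss itself, with only two candidate encoders, the same holds with $H/\log H$ in place of $H$ in the label budget. This cost is caused by noise. For noiseless labels, batching is almost free.

\section{Related Work}
Information losses were studied for random samples in \cite{shamir,foggo} and for selected samples in \cite{foggoyu}. The methods analyzed in the latter work \cite{sener,ted} use a single batch. For Gaussian linear regression in dimension $d$, the Kiefer--Wolfowitz theorem \cite{kw} gives one fractional design of size $nd$ that dominates every design of size $n$. Theorem~\ref{thm:main} can be read as a nonlinear counterpart, with entropy in place of dimension.

Guarantees for several batches are known under adaptive submodularity \cite{chenkrause,ekm} and for stochastic submodular cover \cite{aak,ggn}. In particular, Ghuge, Gupta and Nagarajan \cite{ggn} use a number of rounds logarithmic in the number of scenarios. A scenario fixes every label, so independent noise produces exponentially many of them. BatchBALD \cite{kirsch} approximately maximizes the information in one batch, without a comparison to adaptive learners.

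On the active side, competitive guarantees are known for identifying a target or a decision region when the hypothesis determines all outcomes \cite{gkr,javdani}. The guarantees for noisy labels in \cite{chkk,eced} deteriorate as labels become less informative. Price and Zhou \cite{pz} treat agnostic classification up to a constant factor in error. For logistic regression, Zhou, Price and Nguyen \cite{zpn} obtain a label complexity polynomial in the optimal one. Selection objectives for general losses are proposed in \cite{huang}.

The closest work in technique is the theory of the decision-estimation coefficient \cite{fkqr,fgh,chenrakhlin}. For metric losses, it gives upper and lower bounds on the minimax risk of sequential learners whose sample sizes differ by about $\log m$. From it we take the idea of running a learner against a reference model and measuring the discrepancy in Hellinger distance. The related observation that a good active learner implies the existence of an informative point is used in \cite{pz,zpn}. Other borrowed tools are credited where they appear. To our knowledge, neither side of the $\Theta(H)$ price of batching was known, nor was a $(1+\delta)$ guarantee for arbitrary losses under arbitrary noise.

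\section{Notation}
The pool $\mc X$, the label set $\mc Y$, the model set $\Theta$ and the output set $\mc A$ are finite, and $m=|\Theta|\ge2$. A model $\theta$ is drawn from a prior $\pi$ with entropy $H\le\log m$. Logarithms are natural. Each request for a label at $x$ returns an independent draw from $p_\theta(\cdot|x)$, and a point may be requested more than once.

A \emph{policy} requests labels in batches and then returns an output $a\in\mc A$. Each batch may depend on the earlier batches and on a random seed. A fully adaptive learner uses batches of size one. The \emph{record} of a policy consists of its seed, requests, labels and output.

Given a loss $\ell:\Theta\times\mc A\to[0,1]$, the \emph{risk} of a policy is $\E\,\ell(\theta,a)$. Let $V_n(\rho)$ be the least risk, under the prior $\rho$, of a policy with at most $n$ labels and any number of batches. An output attaining $V_0(\rho)$ is a \emph{Bayes output}. Each $V_n$ is a minimum of linear functions. It is therefore concave, and its values along a sequence of posteriors form a bounded supermartingale.

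We write $h(p,q)=1-\sum_y\sqrt{p(y)q(y)}$ for the squared Hellinger distance. We use the standard facts that $\sqrt h$ is a metric, that $\KL(p\|q)\ge2h(p,q)$, and that for $0\le f\le1$,
\begin{equation}\label{eq:hell}
|\E_pf-\E_qf|\le\sqrt{2h(p,q)},\qquad \big|\sqrt{\E_pf}-\sqrt{\E_qf}\big|\le\sqrt{2h(p,q)}.
\end{equation}
A \emph{design} is a vector $\nu\in[0,\infty)^{\mc X}$, and its size is $|\nu|=\sum_x\nu_x$. Given a \emph{reference} conditional distribution $q(\cdot|x)$, we put
\[
h_\theta(x)=h\big(p_\theta(\cdot|x),q(\cdot|x)\big),\qquad
h_\nu(\theta)=\sum_x\nu_xh_\theta(x),\qquad
g_\nu(\theta,\theta')=\sum_x\nu_x\,h\big(p_\theta(\cdot|x),p_{\theta'}(\cdot|x)\big).
\]

\section{Information Losses}
\subsection{Measuring the Quality of a Representation}
Fix a target distribution $P_X$ on the pool. An \emph{encoder} $a$ is a channel from $X\sim P_X$ to a representation $Z_a$. The following is the type two loss of \cite{foggoyu}, measured against the exact optimum.

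\begin{defn}\label{def:loss}
The information loss of the encoder $a$ under the model $\theta$ is
\[
\sup\big\{I_\theta(Y;Z):\ Y-X-Z,\ I(X;Z)\le I(X;Z_a)\big\}-I_\theta(Y;Z_a).
\]
\end{defn}

This quantity lies in $[0,\log|\mc Y|]$. After scaling, it is a loss in our sense for any finite family of encoders. So are the classification error and the conditional total variation through which \cite{foggoyu} bounds it.

For a comparison with the best learner, we cannot pass through total variation. Suppose that there are two models, which differ by a flip of a very noisy binary label. Every encoder has the same information loss under both, so the best encoder can be found without labels. Telling the models apart may take arbitrarily many. We will therefore work with an arbitrary loss throughout.

\subsection{Simulating an Active Learner}
An active learner can be run at no cost by answering its requests from a reference $q$. The next lemma bounds the error of doing so by a single design. It is a known chain rule \cite{jayram,fhqr}, and we include a short proof.

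\begin{lem}\label{lem:sim}
Consider a policy with at most $n$ labels. Let $P_\theta$ and $Q$ be the laws of its record when labels come from $p_\theta$ and from $q$. Let $\nu_x$ be the expected number of requests at $x$ under $Q$. Then $h(P_\theta,Q)\le10\min\{1,h_\nu(\theta)\}$.
\end{lem}
\begin{proof}
Work under $Q$. Let $W_t=\prod_{s\le t}\sqrt{p_\theta(y_s|x_s)/q(y_s|x_s)}$ and $h_t=h_\theta(x_t)$. After the policy stops, keep $W_t$ constant and put $h_t=0$. Given the past and $x_t$, the mean of $W_t$ is $W_{t-1}(1-h_t)$. Also, $W_t^2$ is a supermartingale and $h(P_\theta,Q)=1-\E W_n$.

Let $\tau$ be the first time that $W_t\ge2$, or $n$ if there is none. Then
\[
1-\E W_\tau=\E\sum_{t\le\tau}W_{t-1}h_t\le2h_\nu(\theta),\qquad
\E(W_\tau-1)^2\le2(1-\E W_\tau)\le4h_\nu(\theta).
\]
Moreover, $W_\tau-W_n\le W_\tau\one\{W_\tau\ge2\}\le2(W_\tau-1)^2$. Hence $1-\E W_n\le10h_\nu(\theta)$. Since $h\le1$, the lemma follows.
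\end{proof}

\section{Coverage Selection Matches Active Learning}\label{sec:cov}
By Lemma~\ref{lem:sim}, the simulation can fail only if some design separates a noticeable fraction of the plausible models from the reference. We will label such a design. To make sure that this is informative, the reference must be typical of the models at every point. We use the metric median of Nemirovski and Yudin (see \cite{hsu}).

\begin{defn}\label{def:cov}
Let $\rho$ be a distribution on $\Theta$. For each $x$, consider the closed $\sqrt h$-balls that are centered at some $p_\theta(\cdot|x)$ and contain $p_{\theta'}(\cdot|x)$ for a set of $\theta'$ of $\rho$-mass greater than $1/2$. The \emph{median reference} $q(\cdot|x)$ is the center of such a ball of least radius. With this reference, the \emph{coverage} at an integer size $B$ is
\begin{equation}\label{eq:cov}
C_B(\rho)=\max_{|\nu|=B}\ \sum_\theta\rho(\theta)\min\{1,h_\nu(\theta)\}.
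\end{equation}
A \emph{coverage batch} of size $B$ consists of $B$ independent points drawn from $\nu/B$, where $\nu$ attains this maximum.
\end{defn}

Problem \eqref{eq:cov} is a linear program. Like facility location it is a covering objective, but the objects being covered are models instead of data points.

\begin{lem}\label{lem:info}
If $\theta\sim\rho$, the mutual information between $\theta$ and a labeled coverage batch of size $B$ is at least $C_B(\rho)/26$.
\end{lem}
\begin{proof}
Fix $\theta$, and let $E_x$ be the set of $\theta'$ with $h(p_\theta(\cdot|x),p_{\theta'}(\cdot|x))\ge h_\theta(x)/4$. We claim that $\rho(E_x)\ge1/2$. Otherwise, a closed ball of radius $t<\frac12\sqrt{h_\theta(x)}$ around $p_\theta(\cdot|x)$ has mass greater than $1/2$. The ball defining $q(\cdot|x)$ then has radius at most $t$, and the two balls intersect. This gives $\sqrt{h_\theta(x)}\le2t$, a contradiction.

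Put $U(\theta')=\frac14\sum_x\nu_xh_\theta(x)\one\{\theta'\in E_x\}$ and $u=h_\nu(\theta)/4$. Then $U(\theta')\le g_\nu(\theta,\theta')$, $0\le U\le u$, and $\E_\rho U\ge u/2$. If $u>0$, concavity gives $\min\{1,U\}\ge(U/u)\min\{1,u\}$. So in all cases,
\[
\E_{\theta'\sim\rho}\min\{1,g_\nu(\theta,\theta')\}\ge\tfrac18\min\{1,h_\nu(\theta)\}.
\]
Let $M_\theta$ be the law of the labeled batch, and let $\bar M=\sum_\theta\rho(\theta)M_\theta$. Then
\[
h(M_\theta,M_{\theta'})=1-\big(1-g_\nu(\theta,\theta')/B\big)^B\ge(1-e^{-1})\min\{1,g_\nu(\theta,\theta')\}.
\]
By the triangle inequality for $\sqrt h$, the mutual information satisfies
\[
\E_\theta\KL(M_\theta\|\bar M)\ge2\,\E_\theta h(M_\theta,\bar M)\ge\tfrac12\,\E_{\theta,\theta'}h(M_\theta,M_{\theta'})\ge\frac{1-e^{-1}}{16}\,C_B(\rho)\ge\frac{C_B(\rho)}{26}.\qedhere
\]
\end{proof}

\emph{Coverage selection} repeatedly labels a coverage batch for the current posterior. The two lemmas yield the following theorem.

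\begin{thm}\label{thm:main}
Run coverage selection for $R$ batches of size $n$, and let $I_R\le H$ be the mutual information between $\theta$ and the resulting sample. For every output set and every loss with values in $[0,1]$, the risk $\mc R$ of the Bayes output for this sample satisfies
\[
\mc R\le V_n(\pi)+23\sqrt{I_R/R}\qquad\text{and}\qquad\sqrt{\mc R}\le\sqrt{V_n(\pi)}+23\sqrt{I_R/R}.
\]
\end{thm}
\begin{proof}
Let $\rho_j$ be the posterior after $j$ batches. By Lemma~\ref{lem:info} and the chain rule for mutual information, $\sum_{j=0}^{R-1}\E\,C_n(\rho_j)\le26I_R$. Fix $j$ with $\E\,C_n(\rho_j)\le26I_R/R$.

Take a policy attaining $V_n(\pi)$. Consider two joint laws of $\theta$, the first $j$ batches, and the record of this policy. In the first, the policy receives fresh labels from $p_\theta$. In the second, it receives labels from the median reference of $\rho_j$.

Given the first $j$ batches, the design in Lemma~\ref{lem:sim} has size at most $n$ and does not depend on $\theta$. Hence the squared Hellinger distance between the two laws is at most $10\,\E\,C_n(\rho_j)\le260I_R/R$. The expected loss under the first law is $V_n(\pi)$. Under the second, the output is a randomized function of our sample, so the expected loss is at least $\mc R$. Now apply \eqref{eq:hell} and $\sqrt{520}<23$.
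\end{proof}

The number of batches needed for a given accuracy does not depend on $n$, the pool, the label set or the noise. The proof also reproduces the entire record of any $n$-label learner, up to the same error in total variation.

If batches of size one are allowed, the argument applies to the familiar rule that requests the point of largest expected information gain about $\theta$ \cite{lindley,houlsby}. Unlike the guarantee for this rule in \cite{chkk}, the following one has no dependence on the noise.

\begin{cor}
After $T$ labels chosen by greedy information gain, both bounds of Theorem~\ref{thm:main} hold with $\sqrt{10nH/T}$ in place of $23\sqrt{I_R/R}$.
\end{cor}
\begin{proof}
Let $G_t$ be the largest gain available after $t$ labels. Some $t<T$ has $\E G_t\le H/T$. Use the posterior predictive distribution at that time as the reference. Since $\KL\ge2h$, every design of size at most $n$ has $\sum_\theta\rho_t(\theta)h_\nu(\theta)\le nG_t/2$. The two laws in the preceding proof are then at squared Hellinger distance at most $5nH/T$.
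\end{proof}

\section{Loss Weighted Coverage Preserves Small Losses}
\subsection{The Method}
To guarantee a risk of order $\epsilon$, Theorem~\ref{thm:main} asks for $H/\epsilon$ batches. This is because a rare model contributes little coverage, although it may be responsible for most of the risk. We now use the loss to find such models.

Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$, and set
\[
\alpha=\frac\delta7,\quad\eta=\alpha\epsilon,\quad\gamma=\frac{\alpha^2}{2000},\quad\lambda=\log\frac1{\gamma\eta},\quad w=\frac{5\lambda}{\gamma^2},\quad
B=\Big\lceil\frac{wn|\mc Y|}{\gamma}\Big\rceil,\quad K=\Big\lceil\frac{16B}{\gamma}\log\frac{2m}{\gamma\eta}\Big\rceil.
\]
Using the median reference of $\rho$, define the \emph{uncovered loss}
\begin{equation}\label{eq:L}
L(\rho)=\eta+\min_{a\in\mc A}\ \min_{|\nu|=B}\ \sum_\theta\rho(\theta)\,\ell(\theta,a)\,\big(1-h_\nu(\theta)\big)_+.
\end{equation}
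This takes one linear program for each output. The method repeats the following steps, where $\rho$ is always the current posterior.
\begin{enumerate}
\item While $C_B(\rho)>\gamma^2/32$, label a coverage batch of size $B$.
\item If $V_0(\rho)+\eta\le(1+\alpha)L(\rho)$, stop and return a Bayes output.
\item Otherwise, take a minimizer $(a,\nu)$ of \eqref{eq:L} and label one batch of $K$ independent points drawn from $\nu/B$.
\end{enumerate}

\subsection{Bounding the Risk via the Uncovered Loss}
We first show that no active learner can do much better than $L(\rho)$. The difficulty is that \eqref{eq:L} fixes its output in advance. An active learner may instead try many points and choose its output according to whichever unlikely label appears. We account for this by weighting each request by the reciprocal of the probability of its label.

\begin{lem}\label{lem:cert}
For every $\rho$, we have $(1-7\gamma)L(\rho)\le V_n(\rho)+\eta$.
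\end{lem}
\begin{proof}
Run a policy attaining $V_n(\rho)$ with labels drawn from the reference $q$, and let $Q$ be the law of its record. Define the random design
\[
\nu_x=w\sum_{t:\,x_t=x}\frac1{q(y_t|x_t)}.
\]
Each reciprocal has conditional mean at most $|\mc Y|$. By Markov's inequality, $Q(|\nu|\le B)\ge1-\gamma$.

Fix $\theta$. Let $h_t=h_\theta(x_t)$ and $z_t=\sqrt{p_\theta(y_t|x_t)/q(y_t|x_t)}-1$. Since $q(y_t|x_t)z_t^2\le2h_t$, we have
\begin{equation}\label{eq:small}
h_\nu(\theta)<1\quad\Longrightarrow\quad\sum_th_t<\frac1w\ \text{ and }\ \sum_tz_t^2<\frac2w.
\end{equation}

Next we use a self-normalized bound of the kind found in \cite{bercu}. Given the past and $x_t$, the variable $z_t$ has mean $-h_t$ and second moment at most $2h_t$. For all real $u$, we have $e^{u-u^2}\le1+u+u^2$. Indeed, $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and otherwise the left side is below $e^{-3/4}<3/4$. With $\beta=\lambda/\gamma\ge1$ and $u=-\beta z_t$, it follows that
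\[
\exp\Big(-\beta\sum_tz_t-\beta^2\sum_tz_t^2-3\beta^2\sum_th_t\Big)
\]
has mean at most one. So it is at most $e^\lambda$ outside an event $F_\theta$ with $Q(F_\theta)\le e^{-\lambda}=\gamma\eta$.

Suppose that $F_\theta$ does not occur and that $h_\nu(\theta)<1$. By \eqref{eq:small},
\[
-\sum_tz_t\le\frac{5\beta}w+\frac\lambda\beta=2\gamma,\qquad\sum_tz_t^2\le\gamma.
\]
In particular, every $|z_t|\le1/2$, and the likelihood ratio $\Lambda_\theta=\prod_t(1+z_t)^2$ is at least $\exp(2\sum_tz_t-2\sum_tz_t^2)\ge1-6\gamma$. Hence, on every record,
\[
\Lambda_\theta\ge(1-6\gamma)\big(1-h_\nu(\theta)\big)_+-\one_{F_\theta}.
\]
When $|\nu|\le B$, enlarging $\nu$ to size $B$ can only decrease the sum in \eqref{eq:L}. Writing $a$ for the output of the policy, we obtain
\[
V_n(\rho)\ge\E_Q\sum_\theta\rho(\theta)\ell(\theta,a)\Lambda_\theta\ge(1-6\gamma)(1-\gamma)\big(L(\rho)-\eta\big)-\gamma\eta\ge(1-7\gamma)L(\rho)-\eta.\qedhere
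\]
\end{proof}

The next lemma shows that, once coverage is small, one batch achieves the uncovered loss on an event of high probability.

\begin{lem}\label{lem:check}
Suppose that $C_B(\rho)\le\gamma^2/32$ and $\theta\sim\rho$. There is an event $G$, determined by the labeled batch of step 3, such that
\[
\PP(G^c)\le\gamma,\qquad\E\big[(\ell(\theta,a)+\eta)\one_G\big]\le\frac{L(\rho)}{1-\gamma}.
\]
\end{lem}
\begin{proof}
Let $\hat\theta$ maximize the likelihood of the batch. By Markov's inequality for the square root of the likelihood ratio, the probability under $\theta$ that $\theta'$ is at least as likely as $\theta$ is at most $(1-g_\nu(\theta,\theta')/B)^K$. A union bound shows that $g_\nu(\theta,\hat\theta)<\gamma/16$, except with probability $\gamma\eta/2$. In that case, the triangle inequality gives
\[
\Big|\sqrt{h_\nu(\hat\theta)}-\sqrt{h_\nu(\theta)}\Big|<\sqrt\gamma/4.
\]
Let $G=\{h_\nu(\hat\theta)\le\gamma/4\}$. If $h_\nu(\theta)\le\gamma/16$, then $G$ fails with probability at most $\gamma\eta/2$. The other models have mass at most $16C_B(\rho)/\gamma\le\gamma/2$. This proves the first claim.

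If $h_\nu(\theta)\ge\gamma$, then $G$ has probability at most $\gamma\eta/2$. Every other model has $(1-h_\nu(\theta))_+\ge1-\gamma$. So the expectation is at most $(L(\rho)-\eta)/(1-\gamma)+\gamma\eta+\eta\le L(\rho)/(1-\gamma)$.
\end{proof}

We can now state the result of this section. Its implied constants are polynomial in $1/\delta$ and depend on nothing else.

\begin{thm}\label{thm:mult}
Suppose that $V_n(\pi)\le\epsilon$. Then the method above has risk at most $(1+\delta)\epsilon$. In expectation, it uses $O_\delta(H+1)$ batches and
\[
O_\delta\Big(n\,|\mc Y|\,\log\frac1\epsilon\,\log\frac m\epsilon\Big)
\]
labels.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:info}, each batch in step 1 lowers the posterior entropy by at least $\gamma^2/832$ in conditional expectation. The expected number of these batches over the whole run is therefore at most $832H/\gamma^2$.

Let $J$ be the number of visits to step 2. At the $j$th visit, let $L_j$, $v_j$ and $r_j$ denote the values of $L(\rho)$, $V_n(\rho)+\eta$ and $V_0(\rho)+\eta$. Then $v_j\le r_j$, and Lemma~\ref{lem:cert} gives $L_j\le(1+\alpha)v_j\le2v_j$.

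Condition on the history at visit $j$, and suppose that $J>j$. The event $G$ of Lemma~\ref{lem:check} is known at the next visit, and $a$ is still an available output. Together with the supermartingale property, this gives
\[
\E[r_{j+1}\one_G]\le\frac{L_j}{1-\gamma},\qquad\PP(G^c)\le\gamma,\qquad\E\,v_{j+1}\le v_j.
\]
If $J>j+1$, then $L_{j+1}<r_{j+1}/(1+\alpha)$. Splitting over $G$ and $G^c$ and using the Cauchy--Schwarz inequality, we find
\[
\E\big[\sqrt{L_{j+1}}\,\one\{J>j+1\}\big]\le\sqrt{\frac{L_j}{(1+\alpha)(1-\gamma)}}+\sqrt{2\gamma v_j},\qquad
\E\sqrt{v_{j+1}}\le\sqrt{\frac{L_j}{1-\gamma}}+\sqrt{\gamma v_j}.
\]
Let $\Phi_j=\sqrt{L_j}+\frac\alpha8\sqrt{v_j}$ if $J>j$, and let $\Phi_j=0$ otherwise. Since $(1+\alpha)^{-1/2}\le1-\alpha/4$,
\[
\E\,\Phi_{j+1}\le(1+\gamma)\Big(1-\frac\alpha8\Big)\sqrt{L_j}+2\sqrt{\gamma v_j}\le\Big(1-\frac\alpha{10}\Big)\Phi_j.
\]
Now remove the conditioning. We have $\E v_1\le2\epsilon$, so $\E\Phi_1\le3\sqrt\epsilon$. Also, $\Phi_j\ge\sqrt{\alpha\epsilon}$ when $J>j$. Thus
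\[
\PP(J>j)\le3\alpha^{-1/2}(1-\alpha/10)^{j-1},
\]
and step 3 is run at most $30\alpha^{-3/2}$ times in expectation. The bounds on batches and labels follow from the values of $B$ and $K$.

Finally, the stopping rule and optional stopping bound the risk by
\[
\E\,r_J\le(1+\alpha)^2\,\E\,v_J\le(1+\alpha)^2(\epsilon+\eta)=(1+\alpha)^3\epsilon\le(1+\delta)\epsilon.\qedhere
\]
\end{proof}

In particular, suppose that $|\mc Y|$ is fixed and that $n$ and $\log m$ are polylogarithmic in $1/\epsilon$. Then so is our label count. The exponential savings of active learning survive batching, whatever the loss.

\subsection{Removing the Prior}
\begin{cor}
Fix a loss. Suppose that some policy with at most $n$ labels has expected loss $u_\theta$ under each model $\theta$.
\begin{enumerate}
\item[(a)] There is a policy with $R$ batches of size $n$ whose expected loss under every $\theta$ is at most $u_\theta+23\sqrt{(\log m)/R}$.
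\item[(b)] If $\max_\theta u_\theta\le\epsilon$, there is a policy that satisfies the conclusions of Theorem~\ref{thm:mult} under every $\theta$, with $\log m$ in place of $H$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), consider the finite game in which one player picks a deterministic policy with $R$ batches of size $n$ and the other picks $\theta$. The payoff is the expected loss minus $u_\theta$. Theorem~\ref{thm:main} bounds the best response to every prior, and the minimax theorem gives the claim.

For (b), assume that $\delta\le1/2$. Let $\bar N$ and $\bar R$ be the bounds on labels and batches in Theorem~\ref{thm:mult}, with $\log m$ in place of $H$. Assign to a policy the cost vector
\[
c_\theta=\E_\theta\big[\ell/\epsilon+\delta\cdot\text{labels}/\bar N+\delta\cdot\text{batches}/\bar R\big].
\]
Given any prior $\pi$, apply the theorem to $(1-\delta)\pi+\delta\cdot\text{uniform}$. This gives a finite cost vector whose $\pi$-mean is at most $(1+3\delta)/(1-\delta)$. The finite cost vectors form a convex set, since policies can be mixed. By the separating hyperplane theorem, one of them has $\max_\theta c_\theta\le1+O(\delta)$. Rescaling $\delta$ completes the proof.
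\end{proof}

\section{Label Noise Makes Batching Expensive}
\subsection{The Noiseless Case}
When every model is deterministic, the classical halving argument \cite{hegedus} makes batching cheap. Simulate the next $s$ requests of a deterministic active learner. Guess each label by a prior-weighted plurality vote among the models consistent with the simulated record, and then label these points as one batch. Either the learner advances $s$ steps, or the first wrong guess halves the mass of the consistent models. The latter happens at most $\log_2(1/\pi(\theta))$ times. So the learner is reproduced exactly with at most $\lceil n/s\rceil+H/\log2$ batches and $n+sH/\log2$ labels in expectation.

One might hope for a similarly small overhead under noise. We will show that this is impossible.

\subsection{A Noisy Tree}
The construction is a noisy form of pointer chasing, which is a standard source of lower bounds on interaction \cite{nw}. Let the pool be the internal nodes of a binary tree of depth $n$. The outputs are the leaves $a\in\{\pm1\}^n$, and $a_{<t}$ denotes the node $(a_1,\dots,a_{t-1})$.

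A model $\sigma$ assigns a sign $\sigma_v$ to each internal node. The label at $v$ takes the values $\pm1$ and has mean $b\sigma_v$, where $0<b\le1/2$. Put $D=b^2n$. We call a leaf \emph{good} if
\[
S(\sigma,a):=\sum_{t=1}^na_t\,\sigma_{a_{<t}}\ge bn/2.
\]
An active learner can walk down from the root, requesting one label at each node and moving in the direction of that label. For every $\sigma$, the terms of $S$ are then independent signs with mean $b$. By Hoeffding's inequality,
\begin{equation}\label{eq:walk}
\PP(\text{the walk ends at a good leaf})\ge1-e^{-D/8}.
\end{equation}
A batch policy cannot predict where this walk will go.

\begin{lem}\label{lem:tree}
Let $\sigma$ be uniform over all sign patterns. A policy with at most $T$ labels in at most $R$ batches returns a good leaf with probability at most
\[
e^{-D/32}+\frac{14}n\sqrt{RT\log(4T+2)}.
\]
\end{lem}
\begin{proof}
Given the data, the signs are independent. The posterior mean of $\sigma_v$ is $\tanh(s_v\operatorname{artanh}b)$, where $s_v$ is the sum of the labels seen at $v$. Since $\operatorname{artanh}b\le2b$, changing one label changes this mean by at most $4b$.

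Condition on the past and on the requests of batch $r$. Suppose that it makes $j_v$ requests at $v$ and $T_r$ requests in total. Let $\Delta_v$ be the resulting change in the posterior mean of $\sigma_v$. These changes are independent and have mean zero.

Given $\sigma_v$, the bounded differences inequality bounds the centered moment generating function of $\Delta_v$ at $s$ by $\exp(2s^2b^2j_v)$. The labels under the two values of $\sigma_v$ can be coupled so that each differs with probability $b$. So the two conditional means of $\Delta_v$ differ by at most $\min\{2,4b^2j_v\}\le\sqrt{8b^2j_v}$. Applying Hoeffding's lemma to the conditional mean, we obtain
\[
\E\,e^{s\Delta_v}\le\exp(3s^2b^2j_v)\qquad\text{for all real }s.
\]

The batch changes the posterior mean of $S(\sigma,a)$ by $\sum_ta_t\Delta_{a_{<t}}$, which is therefore subgaussian with variance parameter $6b^2T_r$. This sum depends on $a$ only through the deepest node of the batch on its path and the direction taken there. So there are at most $2T+1$ distinct sums, and the expectation of their largest absolute value is at most $b\sqrt{12T_r\log(4T+2)}$.

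Let $\mu(a)$ be the final posterior mean of $S(\sigma,a)$. Since $\sum_r\sqrt{T_r}\le\sqrt{RT}$,
\[
\E\max_a|\mu(a)|\le b\sqrt{12RT\log(4T+2)}.
\]
A good output has either $\mu(a)\ge bn/4$ or $S(\sigma,a)-\mu(a)\ge bn/4$. Markov's inequality bounds the probability of the first event by the second term in the lemma. Given the data, Hoeffding's inequality bounds the probability of the second event by $e^{-D/32}$.
\end{proof}

The uniform prior has entropy of order $2^n$. We now replace it by a prior whose entropy is only about $b^2T$, which is the order of the information that $T$ labels can carry. The sampling step is in the spirit of Newman's theorem \cite{newman}.

\begin{lem}\label{lem:sparse}
Let $0<\zeta<1$. There is a list of
\[
m=\big\lceil e^{2b^2T}\zeta^{-4}(n+1)(T+1)\big\rceil
\]
sign patterns with the following property. For every policy with at most $T$ labels, the probability of returning a good leaf under the uniform prior on the list exceeds that under the uniform prior on all patterns by at most $2\zeta$.
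\end{lem}
\begin{proof}
By adding requests that are ignored, assume that exactly $T$ labels are used. Let $\tau=(x_1,y_1,\dots,x_T,y_T,a)$. There are at most $2^{(n+1)(T+1)}$ values of $\tau$. Put
\[
\Lambda_\sigma(\tau)=\prod_t(1+by_t\sigma_{x_t}),\qquad M=e^{b^2T}/\zeta,\qquad f_\tau(\sigma)=\min\{\Lambda_\sigma(\tau),M\}\,\one\{a\text{ is good for }\sigma\}.
\]
Draw $m$ independent uniform patterns. For a fixed $\tau$, the average of $f_\tau$ over them exceeds $\E_\sigma f_\tau+\zeta$ with probability at most $e^{-2m\zeta^2/M^2}\le e^{-2(n+1)(T+1)}$. So there is a list for which this happens for no $\tau$.

Fix a policy, and let $Q$ be the law of $\tau$ when all labels are fair coins. Its success probability under $\sigma$ is $\E_Q[\Lambda_\sigma\one\{a\text{ is good}\}]$. This is at least $\E_Qf_\tau(\sigma)$, and exceeds it by at most
\[
\E_Q\Lambda_\sigma^2/M=(1+b^2)^T/M\le\zeta.
\]
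Since $Q$ does not depend on $\sigma$, averaging over the list gives the result.
\end{proof}

\subsection{The Lower Bound}
\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ such that the following hold whenever $k\ge k_0$ and $k^5\le n\le e^{k/8}$.
\begin{enumerate}
\item[(a)] There is a problem with binary labels, $H\le k$ and a $\{0,1\}$-valued loss for which $V_n(\pi)\le0.01$, while every policy with at most $cnk$ labels in at most $cn/(k\log n)$ batches has risk at least $0.9$.
\item[(b)] There is a problem with binary labels, $H\le k$ and two encoders, whose information loss takes the values $0$ and $I_0>0$, for which $V_{2n}(\pi)\le0.01I_0$, while every policy with at most $cnk/\log k$ labels in at most $cn/(k^3\log n)$ batches has risk at least $0.4I_0$.
\end{enumerate}
\end{thm}
\begin{proof}
In each part, let $T$ and $R$ be the stated budgets, rounded down. We take $c$ small and then $k_0$ large. In particular, $\log(4T+2)\le3\log n$ and $\log((n+1)(T+1))\le3\log n\le3k/8$.

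(a) Take $D=160$ and $\zeta=0.01$. Use the uniform prior on the list from Lemma~\ref{lem:sparse}, and let the loss be one when the leaf is not good. Since $2b^2T\le320ck$, we have $H\le k$. Equation \eqref{eq:walk} gives $V_n(\pi)\le e^{-20}$. By Lemmas~\ref{lem:tree} and~\ref{lem:sparse}, a policy within the budgets succeeds with probability at most $e^{-5}+25c+0.02\le0.1$.

(b) Take $D=64\log k$ and $\zeta=k^{-2}$. Now $2b^2T\le128ck$, so the list has at most $e^k/2$ members. By the same two lemmas, a policy for the tree problem that stays within the budgets returns a good leaf with probability at most
\[
p=3/k^2+25c/k.
\]

We enlarge the problem. A model is a pair $(\sigma,u)$, where $\sigma$ is uniform on the list and $u$ is an independent uniform sign. Thus $H\le k$. Add the leaves to the pool. The label at a leaf has mean $4u/\sqrt n$ if the leaf is good for $\sigma$, and mean zero otherwise. Add also the four points $(x_+,x_-)\in\{\pm1\}^2$, at which the label has mean $x_u/T$. Let $P_X$ be uniform on these four points.

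The two encoders are $Z=x_+$ and $Z=x_-$. Both have $I(X;Z)=\log2$. The encoder $x_u$ is sufficient for $Y$, and the other is independent of $Y$. So the loss of Definition~\ref{def:loss} is zero if the output identifies $u$, and is $I_0=I_\theta(X;Y)>0$ otherwise. The value $I_0$ is the same for every model.

An active learner walks to a leaf and takes the majority of $n$ labels there. It errs with probability at most $k^{-8}+e^{-8}\le0.01$.

Now consider a policy within the budgets. Let $P$ be the joint law of the model and the record. Let $P^0$ be the corresponding law when the labels at all added points are fair coins. Under $P^0$ the record is independent of $u$, so the error probability is $1/2$.

A policy for the tree problem can simulate $P^0$ by flipping these coins itself. It can then choose $t$ uniformly from $\{1,\dots,T\}$ and return the $t$th request if that request is a leaf. Hence the expected number of requests at good leaves under $P^0$ is at most $Tp$.

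The divergence of a fair sign from a sign of mean $z$ is $-\frac12\log(1-z^2)$, which is at most $z^2$ for $|z|\le1/2$. The chain rule gives
\[
\KL(P^0\|P)\le\frac{16}n\,Tp+\frac1T\le\frac{48c}k+400c^2+\frac1T\le0.02.
\]
By Pinsker's inequality, the error probability under $P$ is at least $0.4$.
\end{proof}

Take $n=\lfloor e^{k/8}\rfloor$ in part (a). With a sufficiently large constant times $nk$ labels, Theorem~\ref{thm:main} achieves risk $0.02$ in $O(k)$ batches. With a sufficiently small constant times $nk$ labels, any risk below $0.9$ requires $e^{\Omega(k)}$ batches. The worst-case price of batching, at constant accuracy, is therefore a factor $\Theta(H)$ in labels.

\subsection{Notes}
\subsubsection{A Caveat on the Number of Batches}
Our bound on the number of batches is optimal up to a factor $\log H$. To see this, take $m$ equally likely noiseless thresholds on a line. Binary search identifies the threshold with $O(H)$ labels. A deterministic policy with $T$ labels in $R$ batches has at most $(T+1)^R$ possible records, so it succeeds with probability at most $(T+1)^R/m$. By averaging, the same holds for randomized policies. If $T$ is polynomial in $H$, constant success probability forces $R=\Omega(H/\log H)$.

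\subsubsection{A Caveat on Repeated Labels}
Suppose that each point can be labeled only once. Theorem~\ref{thm:main} still holds, with batches of expected size at most $n$. In \eqref{eq:cov}, maximize over designs on the unlabeled points with $\nu_x\le1$ and $|\nu|\le n$, and include each $x$ in the batch independently with probability $\nu_x$. Then $1-h(M_\theta,M_{\theta'})\le e^{-g_\nu(\theta,\theta')}$, which is all that Lemma~\ref{lem:info} needs. In the proof of the theorem, requests at labeled points are answered with their known labels under both laws. Theorem~\ref{thm:mult} does rely on repeated labels.

\subsubsection{A Caveat on Size}
Our linear programs have size polynomial in the number of models, and the constants in Theorem~\ref{thm:mult} are large. We do not know whether its factor $|\mc Y|\log(1/\epsilon)$ is needed. The pool in Theorem~\ref{thm:lower} has size exponential in $n$, and batching may be cheaper on smaller pools.

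\section{Conclusion}
This paper has compared batch mode selection with the best possible active learner, with no structural assumption on the loss or on the level of the noise. Coverage selection matches every $n$-label learner, to any fixed accuracy and on all tasks at once, with $O(H)$ batches of size $n$. Its loss weighted version matches arbitrarily small information losses up to a factor $1+\delta$. The factor $H$ in labels is the best possible for any method that uses a moderate number of batches.

\end{document}
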